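\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\cR{{\mathcal R}}
\newcommand\cP{{\mathcal P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sub}{sub}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Fr\'echet Medians and Power Means of Random Graphs:\\ Bicliques, Cliques and Conference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Frobenius distance on graph Laplacians, every regular graph of degree $m=\lfloor np\rfloor$ is a Fr\'echet mean of the Erd\H{o}s-R\'enyi random graph $G_{n,p}$. This paper asks which graphs are selected when the squared distance is replaced by a fixed power $\alpha>0$. We first show that the squared distance has the same first five moments for all $m$-regular graphs, and that for $p\ne1/2$ its sixth moment determines the number of triangles. Suppose next that $n$ is large, $m\ge1$, $\limsup p<1/2$, and the distance from $np$ to the integers is of larger order than $1/n$. If $2m$ divides $n$, the Fr\'echet medians ($\alpha=1$) are exactly the disjoint unions of copies of $K_{m,m}$. If $m+1$ divides $n$, the minimizers for $\alpha=3$ are exactly the disjoint unions of copies of $K_{m+1}$. The two types alternate as $\alpha$ crosses $2,4,6,8,10$, and never again. Approximate versions hold whenever $nm$ is even. For $p=1/2$ and large even $n$, the medians are exactly the balanced complete bipartite graphs and their complements. For $p=1/2$, $2<\alpha<4$ and large $n\equiv1\pmod4$, every minimizer is a conference graph, provided that one of order $n$ exists.

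\bigskip
\noindent{\it Keywords:} Erd\H{o}s-R\'enyi random graph; Fr\'echet median; Frobenius metric; extremal regular graph; conference graph; cumulants

\noindent{\it AMS 2020 Subject Classification}: Primary 05C80, 60C05; secondary 05C35, 05E30
\end{abstract}

\section{Introduction}

Let $X$ be a random element of a metric space $(\mathcal X,d)$, and let $\alpha>0$. A {\em Fr\'echet $\alpha$-mean} of $X$ is a minimizer of
\[
f_\alpha(x)=\E\big[d^\alpha(x,X)\big],\qquad x\in\mathcal X .
\]
The choice $\alpha=2$ gives the {\em Fr\'echet mean}, and $\alpha=1$ gives the {\em Fr\'echet median} \cite{Frechet,Schotz}. Such minimizers serve as averages of network data, where graphs are often compared through the Frobenius distance between their Laplacians \cite{Ginestet,ZhouMuller}.

For the Hamming distance, Meyer \cite{Meyer} found that the mean and the median of a random graph with independent edges are both obtained by thresholding the edge probabilities at $1/2$. Feng, Tang and Hu \cite{FTH} recently determined the Fr\'echet means of $G_{n,p}$ for the Laplacian distance. Membership in the mean set depends only on the degree sequence, and every regular graph $R$ of degree $m=\lfloor np\rfloor$ belongs to it. They also showed that the mean, the variance and the limit law of the squared distance from $G_{n,p}$ to $R$ are the same for all such $R$, while noting that its exact distribution may depend on $R$.

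We ask what this distribution records about $R$, and which graphs minimize $f_\alpha$ when $\alpha\ne2$. To our knowledge, neither question has been studied. One might expect the median to resemble a typical regular graph, but it is an extremal one. For example, let $p=3.5/n$, where $n$ is a large multiple of $12$. Every cubic graph is then a Fr\'echet mean. The medians are exactly the disjoint unions of copies of $K_{3,3}$, and the $3$-means are exactly the disjoint unions of copies of $K_4$.

Our main result, Theorem \ref{Thm:main}, covers bounded, growing and linear degrees. It assumes that $m\ge1$, $nm$ is even, $\limsup p<1/2$, and $np$ is at distance of larger order than $1/n$ from the integers; certain cases with integer $np$ are also included. For large $n$, the $\alpha$-means are then $m$-regular and behave as follows.
\begin{center}
\begin{tabular}{ll}
\hline
power $\alpha$ & set of $\alpha$-means\\
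\hline
$(0,2)\cup(4,6)\cup(8,10)$ & disjoint unions of copies of $K_{m,m}$, if $2m\mid n$\\
$(2,4)\cup(6,8)\cup(10,\infty)$ & disjoint unions of copies of $K_{m+1}$, if $(m+1)\mid n$\\
$2,4,6,8,10$ & all $m$-regular graphs\\
\hline
\end{tabular}
\end{center}
Without divisibility, the first two descriptions remain valid up to $O(m^2)$ edges, which is a fraction $O(p)$ of all edges. The transitions occur at these exact powers because the sixth moment of the squared distance is the first to depend on $R$, and the sixth derivative of $x^{\alpha/2}$ changes sign there.

At $p=1/2$ the sixth moment no longer depends on $R$, and the selection is made by the eighth or the tenth (Theorem \ref{Thm:half}). For large even $n$, the medians of the uniform random graph are the copies of $K_{n/2,n/2}$ and their complements. For large $n\equiv1\pmod4$ and $2<\alpha<4$, every $\alpha$-mean is a conference graph whenever such a graph of order $n$ exists, for instance when $n$ is a prime power.

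The main difficulty is one of scale. For fixed $p<1/2$, one triangle changes $f_1$ by a relative amount of order $n^{-12}$, far below the accuracy of a normal approximation. We therefore expand the moment generating function exactly over the subgraphs of $R$, and use regularity to cancel the leading contribution of every subgraph with a pendant edge. The tools are classical: the Gaussian linearization of a square, the Hoeffding decomposition and the Mayer expansion. Cumulant expansions of related integrals appear in graph enumeration \cite{IsaevMcKay}. The closest precedents for the extremal step are due to Davies, Jenssen and Perkins \cite{DJP} and Borb\'enyi and Csikv\'ari \cite{BC}. They used expansions led by short cycle counts to prove that $K_{m,m}$ or $K_{m+1}$ is extremal for counts of independent sets or matchings in regular graphs.

We use the following notation. Put $q=1-p$, $s=\alpha/2$ and $(s)_k=s(s-1)\cdots(s-k+1)$. The numbers of triangles and of $4$-cycles in a graph $R$ are $T(R)$ and $C(R)$, and $\overline R$ is its complement. We write $\kappa_k(\cdot)$ for the $k$th cumulant, $\kappa(\cdot,\dots,\cdot)$ for a joint cumulant, and $[t^k]$ for the coefficient of $t^k$. A joint cumulant vanishes if its arguments split into two nonempty independent families \cite[Section 6.1]{JLR}. The power $\alpha$ is fixed, $p$ and $m$ may depend on $n$, and $n\to\infty$ along any sequence for which the stated assumptions hold. Implied constants are uniform in $n$ and in the candidate graph.

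Section 2 gives conditions under which all $\alpha$-means are regular. Section 3 describes how the moments of the squared distance, and hence $f_\alpha$, vary among regular graphs. Section 4 states and proves the two structure theorems.

\section{Degrees of the Fr\'echet $\alpha$-means}

Let $H$ be a simple graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $(a_{ij})$ and degrees $D_1,\dots,D_n$. Its Laplacian is $\operatorname{diag}(D_1,\dots,D_n)-(a_{ij})$, and $d_{\rm F}$ denotes the Frobenius norm of the difference of two Laplacians. If $I_{ij}$ and $X_i$ are the edge indicators and the degrees of $G_{n,p}$, then
\begin{equation}\label{ZH}
Z_H:=d_{\rm F}^2(G_{n,p},H)=\sum_{i=1}^n(X_i-D_i)^2+2\sum_{i<j}(I_{ij}-a_{ij})^2,\qquad f_\alpha(H)=\E[Z_H^s].
\end{equation}
The function $f_\alpha$ is invariant under relabelling. Complementing both graphs preserves $d_{\rm F}$, so the $\alpha$-means of $G_{n,q}$ are the complements of those of $G_{n,p}$. We may thus restrict attention to $p\le1/2$. Our basic assumption is
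\begin{itemize}
\item[(A)] $p\le\frac12$, and $m\ge1$ is an integer such that $nm$ is even and $\theta:=np-m\in[0,1]$.
\end{itemize}
Under (A), we have $m=\Theta(np)$, and the set $\cR$ of $m$-regular graphs on $[n]$ is nonempty.

Set $\delta_i=D_i-m$, $h=\sum_i\delta_i^2$ and $\rho=1+\max_i\delta_i^2$. By \cite[Propositions 1 and 2]{FTH}, or directly from \eqref{ZH}, the mean $\mu_H=\E[Z_H]$ equals $\mu+\Delta$, where
\[
\mu=n\theta(\theta-1)+(3n-2)npq=\Theta(nm),\qquad \Delta=\sum_{i=1}^n\delta_i(\delta_i+1-2\theta).
\]
The $i$th summand of $\Delta$ is at least $\delta_i^2-|1-2\theta||\delta_i|$, and $\delta_i$ is an integer. Hence
\begin{equation}\label{Delta}
\Delta\ge2\min\{\theta,1-\theta\}h,\qquad h\le n+2\Delta,\qquad \rho\le2+2\Delta .
\end{equation}

For a pair $e=ij$, let $\xi_e=I_{ij}-p$. Its cumulants $\beta_r$ are $O(p)$ for each fixed $r$, with
\[
\beta_2=pq,\qquad\beta_3=pq(q-p),\qquad\beta_4=pq(1-6pq).
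\]
Put $b=(n-1)p-m$ and $b_i=b-\delta_i$, so that $|b|\le1$ under (A). Using $\xi_e^2=pq+(q-p)\xi_e$ in \eqref{ZH}, we obtain
\begin{equation}\label{LQ}
Z_H=\mu_H+\sum_ec_e\xi_e+Q,\qquad c_{ij}=2(b_i+b_j)+4(q-a_{ij}),\qquad Q=\sum_{e\sim f}\xi_e\xi_f .
\end{equation}
Here $e\sim f$ runs over the ordered choices of two pairs with exactly one common vertex. In particular, $Q$ does not depend on $H$.

\begin{lemma}\label{Lem:cum}
Under (A), for each fixed $k\ge2$ and every graph $H$,
\[
\kappa_k(Q)=O(nm^k),\qquad \kappa_k(Z_H)-\kappa_k(Q)=O\big((n+h)\,m^{k/2}(m+\rho)^{k/2-1}\big).
\]
\end{lemma}

\begin{proof}
Expand $\kappa_k(Z_H)$ by multilinearity. A term with $j$ arguments from the linear part of \eqref{LQ} has the form
\[
c_{e_1}\cdots c_{e_j}\,\kappa\big(\xi_{e_1},\dots,\xi_{e_j},\xi_{f_1}\xi_{f_1'},\dots,\xi_{f_{k-j}}\xi_{f_{k-j}'}\big),\qquad f_i\sim f_i'.
\]
It vanishes unless each pair that occurs does so at least twice, and these pairs form a connected graph. That graph then has $r\le k-j/2$ edges and at most $r+1$ vertices. The cumulant is $O(p^r)$, because each product in the moment-cumulant formula contains a moment of each of the $r$ variables.

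For $j=0$ there are $O(n^{r+1})$ such terms, which proves the first bound. For $j\ge1$, use $|c_{e_1}\cdots c_{e_j}|\le\sum_i|c_{e_i}|^j$. Once $e_i$ is fixed, $O(n^{r-1})$ terms remain, so the total is
\[
O\Big(n^{-1}m^{\lfloor k-j/2\rfloor}\sum_e|c_e|^j\Big).
\]
Since $c_{uv}=O(1+|\delta_u|+|\delta_v|)$, the last sum is $O(n(n+h))$ for $j=1$, and $O(n(n+h)\rho^{j/2-1})$ for $j\ge2$. The second bound follows.
\end{proof}

By \eqref{Delta}, both $n+h$ and $m+\rho$ are $O(\mu_H)$, while $m=O(\mu_H/n)$. Lemma \ref{Lem:cum} therefore shows that the $k$th cumulant of $Z_H$ is $O(\mu_H^kn^{-k/2})$ for $k\ge2$, and so is its $k$th central moment. Fix an odd integer $N\ge\max\{s,59\}$. On the whole range $x\ge-1$, the function $(1+x)^s$ differs from its Taylor polynomial of degree $N$ by $O(x^{N+1})$. Thus, uniformly in $H$,
\begin{equation}\label{Taylor}
\frac{f_\alpha(H)}{\mu_H^s}=\sum_{k=0}^N\binom sk\frac{\E[(Z_H-\mu_H)^k]}{\mu_H^k}+O(n^{-30})=1+O\Big(\frac1n\Big).
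\end{equation}

When $np$ is an integer, the degrees $np-1$ and $np$ give the same value of $\mu_H$, and the variance has to decide between them. We accordingly consider three alternative conditions:
\begin{itemize}
\item[(B1)] $n\min\{\theta,1-\theta\}\to\infty$;
\item[(B2)] $\theta=1$, $\alpha<2$ and $\limsup p<1/2$;
\item[(B3)] $\theta=0$, $\alpha>2$ and $\limsup p<5/12$.
\end{itemize}

\begin{theorem}\label{Thm:deg}
For all sufficiently large $n$, the following assertions hold.
\begin{itemize}
\item[(i)] Under (A) and one of (B1)--(B3), every $\alpha$-mean of $G_{n,p}$ is $m$-regular.
\item[(ii)] If $p=1/2$, $n$ is even and $\alpha<2$, every $\alpha$-mean is regular of degree $n/2-1$ or $n/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $H$ be an $\alpha$-mean. In (ii), take $m=n/2-1$. Replacing $H$ by $\overline H$ if necessary, we may assume in that case that $H$ has at least as many vertices of degree $n/2-1$ as of degree $n/2$. In all cases we shall show that $h=0$.

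Fix $R\in\cR$, and write $\nabla_k=\kappa_k(Z_H)-\kappa_k(Z_R)$. Since $f_\alpha(H)\le f_\alpha(R)$, formula \eqref{Taylor} gives $\Delta=O(\mu/n)=O(m)$. Hence $h=O(n)$ and $\rho=O(m)$, and Lemma \ref{Lem:cum} yields $\nabla_k=O(nm^{k-1})$ for $k\ge2$.

The sum in \eqref{Taylor} is a fixed polynomial in the variables $y_k(H)=\kappa_k(Z_H)/\mu_H^k=O(1/n)$, $2\le k\le N$. Its constant term is $1$, and its linear part is $\sum_k\binom sky_k$. Moreover,
\[
y_k(H)-y_k(R)=\nabla_k/\mu^k+O\big(\Delta/(n\mu)\big).
\]
Applying the mean value theorem to the logarithm of this polynomial, we get
\begin{equation}\label{compare}
0\ge\mu\log\frac{f_\alpha(H)}{f_\alpha(R)}=(s+o(1))\Delta+\Big(\binom s2+o(1)\Big)\frac{\nabla_2}\mu+O\Big(\frac{|\nabla_3|}{\mu^2}+\frac1{n^2}\Big).
\end{equation}
By \eqref{LQ}, $\kappa_2(Z_H)=\kappa_2(Q)+pq\sum_ec_e^2$. Expanding the square and using $D_i=(n-1)p-b_i$ gives
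\begin{equation}\label{csq}
\sum_ec_e^2=4(n+2)\sum_ib_i^2+4\Big(\sum_ib_i\Big)^2+8(2n-1)(q-p)\sum_ib_i+16\binom n2(1-3pq).
\end{equation}
In particular, $\nabla_2=O(mh)$. It now follows from \eqref{Delta} and \eqref{compare} that
\[
s\min\{\theta,1-\theta\}h\le O\big((h+1)/n\big).
\]
Under (B1), this forces $h=0$.

In the remaining cases $np$ is an integer, and $\Delta=\sum_iu_i(u_i-1)$ with $u_i=np-D_i$. By \eqref{compare}, $\Delta=O(1)$. Thus all $u_i$ are bounded, and at most $\Delta$ of them lie outside $\{0,1\}$. Let $j$ be the number of indices with $u_i=1$. Since $b_i=u_i-p$, formula \eqref{csq} shows that, up to a term independent of $H$,
\[
\kappa_2(Z_H)=pq\,v(j)+O(m\Delta),\qquad v(j)=20n(q-p)j+4(j-np)^2 .
\]
Note that
\[
v(j)-v(0)=4j\,[\,n(5-12p)+j\,],\qquad v(n)-v(j)=4(n-j)\,[\,6n(1-2p)+j\,].
\]
Under (B3), the graph $R$ corresponds to $j=0$, we have $j=h+O(\Delta)$, and $\binom s2>0$. Under (B2) and in (ii), the graph $R$ corresponds to $j=n$, we have $n-j=h+O(\Delta)$, and $\binom s2<0$. In each case the relevant square bracket is at least a positive multiple of $n$; in (ii) this holds because $j\ge n/2-O(1)$. Hence, for some constant $c>0$,
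\begin{equation}\label{nabla2}
\binom s2\nabla_2\ge c\,mh-O(m\Delta).
\end{equation}

We also need a better bound on $\nabla_3$. From \eqref{LQ},
\[
\kappa_3(Z_H)=\kappa_3(Q)+24(n-2)\beta_2\beta_3\sum_ec_e+6\beta_2^2\sum_{e\sim f}c_ec_f+\beta_3\sum_ec_e^3 .
\]
The coefficients $c_{ik}=4(b+q-a_{ik})-2(\delta_i+\delta_k)$ are bounded. The graph $H$ has $nm/2+O(h)$ edges, and $\delta_i+\delta_k\ne0$ for only $O(nh)$ pairs. Thus the sums $\sum_ec_e^r$ with $r\le3$ change by $O(nh)$ when $H$ is replaced by $R$. The row sum $\sum_{k\ne i}c_{ik}$ is $O(n)$ and changes by $O(n|\delta_i|+h)$. Therefore
\[
\sum_{e\sim f}c_ec_f=\sum_i\Big(\sum_{k\ne i}c_{ik}\Big)^2-2\sum_ec_e^2
\]
changes by $O(n^2h)$, and so $\nabla_3=O(m^2h)$. Substituting this and \eqref{nabla2} into \eqref{compare}, we find for some $c'>0$ that
\[
0\ge(s+o(1))\Delta+c'h/n-O\big((h+1)/n^2\big).
\]
This again forces $h=0$.
\end{proof}

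\section{Higher moments of the squared Frobenius distance}

We now compare regular graphs with one another. The first result is exact and requires no assumption on $n$, $m$ or $p$.

\begin{proposition}\label{Prop:moments}
Let $R$ be an $m$-regular graph on $[n]$, and let $p\in(0,1)$. For $k\le5$, the moment $\E[Z_R^k]$ depends only on $n$, $m$ and $p$. So does
\[
\E[Z_R^6]+6!\,\big(8pq(q-p)\big)^3\,T(R).
\]
\end{proposition}

The proof rests on two lemmas. All power series below are formal, and expectations are taken coefficient by coefficient. A set $F$ of pairs is identified with the graph that it forms, which has no isolated vertices. Let $d=4$; when $p=1/2$ we may also take $d=5$. Put $\nu(F)=\lceil d|F|/2\rceil$.

\begin{lemma}\label{Lem:series}
There are series $M(t)=1+O(t^2)$ and $w_F(t)=\ell_Ft^{\nu(F)}+O(t^{\nu(F)+1})$, depending only on $n,m,p$ and the isomorphism type of $F$, such that $w_\varnothing=1$ and
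\begin{equation}\label{mgf}
\E\big[e^{t(Z_R-\mu)}\big]=M(t)\sum_{F\subseteq E(R)}w_F(t)
\end{equation}
for every $m$-regular graph $R$. If $F$ has a vertex of degree one, then $\ell_F=0$. For the cycles of length three and four,
\begin{equation}\label{ell}
(\ell_{C_3},\ell_{C_4})=
\begin{cases}
(-512\beta_3^3,\ 4096\beta_3^4),&\text{if }d=4;\\
(12b,\ 2),&\text{if }d=5.
\end{cases}
\end{equation}
Under (A), for fixed $F$ and $k\ge0$,
\begin{equation}\label{coef}
[t^k]M=O\big(n^{\lfloor k/2\rfloor}m^k\big),\qquad [t^{\nu(F)+k}]w_F=O\big(p^{|F|}m^k\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_i=\sum_{j\ne i}\xi_{ij}$. By \eqref{ZH}, there is a constant $c_0$ depending only on $n,m,p$ such that
\[
Z_R=c_0+\sum_iY_i^2+\sum_{i<j}(4b+2-4a_{ij})\xi_{ij}.
\]
Write $t=\tau^2$, and let $g_1,\dots,g_n$ be independent $N(0,2)$ variables, independent of $G_{n,p}$. With $\Lambda(x)=\sum_{r\ge2}\beta_rx^r/r!$, define
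\[
U(x)=\Lambda\big(\tau x+(4b+2)\tau^2\big),\qquad W(x)=\Lambda\big(\tau x+(4b-2)\tau^2\big)-U(x).
\]
We apply the identity $e^{ty^2}=\E[e^{\tau g_iy}]$ to each $Y_i$, and then average over the independent edges. This gives
\[
\E[e^{tZ_R}]=e^{c_0t}\,\E\exp\Big\{\sum_{i<j}U(g_i+g_j)+\sum_{ij\in E(R)}W(g_i+g_j)\Big\}.
\]
Next, set
\[
\omega(x)=\E[W(x+g_2)]-\tfrac12\E[W(g_1+g_2)],\qquad \eta(x,y)=W(x+y)-\omega(x)-\omega(y).
\]
The kernel $\eta$ is symmetric and satisfies
\begin{equation}\label{degenerate}
\E[\eta(x,g_1)]=0 .
\end{equation}
Because $R$ is regular, the sum of $\omega(g_i)+\omega(g_j)$ over its edges equals $m\sum_i\omega(g_i)$, whatever $R$ is. We collect all terms that do not depend on $R$ in
\[
\Psi=\sum_{i<j}\psi_{ij},\qquad\psi_{ij}=U(g_i+g_j)+\frac m{n-1}\big(\omega(g_i)+\omega(g_j)\big).
\]
Expanding $\prod_{ij\in E(R)}\big(1+(e^{\eta(g_i,g_j)}-1)\big)$ now yields \eqref{mgf}, with
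\[
M=e^{(c_0-\mu)t}\,\E[e^\Psi],\qquad w_F=\frac{\E[\phi_Fe^\Psi]}{\E[e^\Psi]},\qquad\phi_F=\prod_{ij\in F}\big(e^{\eta(g_i,g_j)}-1\big).
\]
By exchangeability, $w_F$ depends on $F$ only through its isomorphism type. The series $\Psi$ and $\phi_F$ are unchanged when $\tau$ and all the $g_i$ change sign. Hence $M$ and $w_F$ contain only even powers of $\tau$.

\smallskip
{\it The kernel.} Let $\cP$ denote the series in $\tau$ whose coefficients are polynomials in boundedly many variables. Under (A), we also require the degree and the coefficients of the $k$th polynomial to be bounded in terms of $k$. Then $\psi_{ij}\in p\tau^2\cP$.

The polynomials $\chi_1(x)=x/\sqrt2$ and $\chi_2(x)=(x^2-2)/\sqrt8$ are orthonormal for $N(0,2)$. The linear map $W\mapsto\eta$ annihilates $1$ and $x$. It sends $x^2$ to $4\chi_1(x)\chi_1(y)$, and $x^3$ to $12[\chi_1(x)\chi_2(y)+\chi_2(x)\chi_1(y)]$. The part of $W$ carrying $\beta_r$ consists of monomials $x^i\tau^{2r-i}$ with $i\le r-1$. Apart from terms affine in $x$, the series $W$ therefore begins with $-2\beta_3\tau^4x^2$, and
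\begin{equation}\label{eta4}
\eta(x,y)\in-8\beta_3\tau^4\chi_1(x)\chi_1(y)+p\tau^5\cP .
\end{equation}
If $p=1/2$, then $\beta_3=\beta_5=0$ and $\beta_4=-1/8$. Apart from affine terms and terms of order $\tau^7$ or higher, $W$ is then
\[
-\tfrac23\beta_4\tau^5x^3-8b\beta_4\tau^6x^2=\tfrac1{12}\tau^5x^3+b\tau^6x^2 .
\]
Consequently,
\begin{equation}\label{eta5}
\eta(x,y)\in\tau^5\big[\chi_1(x)\chi_2(y)+\chi_2(x)\chi_1(y)\big]+4b\tau^6\chi_1(x)\chi_1(y)+\tau^7\cP .
\end{equation}
In both cases, $\phi_F\in p^{|F|}\tau^{d|F|}\cP$.

\smallskip
{\it The series $w_F$.} Differentiating $\log\E[e^{u\phi_F+\Psi}]$ at $u=0$ gives
\[
w_F=\sum_{r\ge0}\frac1{r!}\sum_{e_1,\dots,e_r}\kappa(\phi_F,\psi_{e_1},\dots,\psi_{e_r}).
\]
Each cumulant lies in $p^{|F|+r}\tau^{d|F|+2r}\cP$. It vanishes unless every component of the graph formed by $e_1,\dots,e_r$ contains a vertex of $F$, and only $O(n^r)$ tuples have this property. Thus $w_F$ has no term below $t^{\nu(F)}$, and only the indices $r\le k$ contribute to $t^{\nu(F)+k}$. This proves the second bound in \eqref{coef}. It also shows that $\ell_F=[t^{\nu(F)}]\E[\phi_F]$. As $\phi_F$ and $\prod_{ij\in F}\eta(g_i,g_j)$ agree below order $\tau^{d|F|+d}$, we have
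\[
\ell_F=[t^{\nu(F)}]\ \E\prod_{ij\in F}\eta(g_i,g_j).
\]
By \eqref{degenerate}, this is zero when $F$ has a vertex of degree one.

For a cycle of length $l$, the expectation is the trace of the $l$th power of the integral operator with kernel $\eta$. For $d=4$, \eqref{eta4} gives $\ell_{C_l}=(-8\beta_3)^l$. For $d=5$, the two displayed terms in \eqref{eta5} have matrices $\tau^5B_5$ and $\tau^6B_6$ in the basis $\chi_1,\chi_2$, where
\[
B_5=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_6=\begin{pmatrix}4b&0\\0&0\end{pmatrix}.
\]
Since $\nu(C_3)=8$ and $\nu(C_4)=10$, we get $\ell_{C_3}=3\tr(B_5^2B_6)=12b$ and $\ell_{C_4}=\tr(B_5^4)=2$. This proves \eqref{ell}.

\smallskip
{\it The series $M$.} Comparing the coefficients of $t$ in \eqref{mgf} shows that $[t]M=0$. Furthermore,
\[
\log\E[e^\Psi]=\sum_{r\ge1}\frac1{r!}\sum_{e_1,\dots,e_r}\kappa(\psi_{e_1},\dots,\psi_{e_r}).
\]
Only the $O(n^{r+1})$ tuples that form a connected graph contribute, and each contribution lies in $p^r\tau^{2r}\cP$. Hence $[t^k]\log M=O(nm^k)$ for $k\ge2$. Exponentiating gives the first bound in \eqref{coef}.
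\end{proof}

Let $\sub(F,R)$ be the number of copies of $F$ in $R$.

\begin{lemma}\label{Lem:count}
For a fixed graph $F$ without isolated vertices and any $m$-regular graph $R$ on $[n]$ with $m\ge1$,
\[
\sub(F,R)=u_F+x_FT(R)+y_FC(R)+z_F(R),
\]
where $u_F$, $x_F$ and $y_F$ do not depend on $R$, and
\[
\begin{array}{c|ccccc}
|F|&\le2&3&4&5&\ge6\\ \hline
x_F&0&O(1)&O(nm)&O(n^2m^2)&0\\
y_F&0&0&O(1)&O(nm)&0\\
z_F(R)&0&0&0&O(nm^4)&O(n^{|F|-2}m^{|F|-1})
\end{array}
\]
\end{lemma}

\begin{proof}
By M\"obius inversion \cite[Section 5.2]{Lovasz}, $\sub(F,R)$ is a fixed linear combination of homomorphism numbers $\hom(F',R)$. Each $F'$ is a simple graph with at most $|F|$ edges and no isolated vertices. These numbers are multiplicative over the components of $F'$, and deleting a vertex of degree one divides them by $m$. Forests therefore contribute only to $u_F$.

If $F'$ has exactly one cycle, of length $l$, then $\hom(F',R)$ equals $\hom(C_l,R)$ times a factor that is independent of $R$ and at most $(nm)^{|F|-l}$. We also have
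\begin{equation}\label{hom}
\hom(C_3,R)=6T(R),\qquad\hom(C_4,R)=8C(R)+nm(2m-1).
\end{equation}
This handles every $F'$ with at most five edges, except for $C_5$ and $K_4$ minus an edge. Each of these two has at most $nm^4$ homomorphisms into $R$.

Finally, a component with $j$ edges has at most $(nm)^j$ homomorphisms. If it contains a cycle, it has at most $j$ vertices, and so at most $nm^{j-1}\le nm^2(nm)^{j-3}$ homomorphisms. This gives the last column.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:moments}]
We may assume that $m\ge1$. Take $d=4$ in \eqref{mgf}. By Lemma \ref{Lem:count}, the total contribution of the sets with $|F|\le2$ does not depend on $R$. All other sets contribute only from $t^6$ onwards. Their contribution to the coefficient of $t^6$ is $\ell_{C_3}T(R)=-(8\beta_3)^3T(R)$, because the triangle is the only graph with three edges and no vertex of degree one. Since $\mu$ does not depend on $R$, the assertions pass from central moments to moments.
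\end{proof}

The same lemmas give an expansion of the Fr\'echet function whose error is smaller than the effect of one triangle, except at the special parameter values where the leading coefficient vanishes.

\begin{proposition}\label{Prop:expand}
Assume (A), and let $\varepsilon=p/\mu^2=\Theta(n^{-3}m^{-1})$. There are numbers $\lambda_0,\lambda_3,\lambda_4$, independent of $R$, such that for all $R\in\cR$,
\begin{equation}\label{expand}
\mu^{-s}f_\alpha(R)=\lambda_0+\lambda_3T(R)+\lambda_4C(R)+O(\zeta),
\end{equation}
where $\zeta=\varepsilon^4m^3/n^2$ and
\begin{equation}\label{lam4}
\lambda_3=-512(s)_6\beta_3^3\mu^{-6}+O(\varepsilon^3/n),\qquad\lambda_4=4096(s)_8\beta_3^4\mu^{-8}+O(\varepsilon^4/n).
\end{equation}
If $p=1/2$, then \eqref{expand} also holds with $\zeta=n^{-21}$ and coefficients satisfying
\begin{equation}\label{lam5}
\lambda_3=12b(s)_8\mu^{-8}+O(n^{-17}),\qquad\lambda_4=2(s)_{10}\mu^{-10}+O(n^{-21}).
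\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Taylor} and \eqref{mgf},
\[
\mu^{-s}f_\alpha(R)=\sum_F\gamma_F\sub(F,R)+O(n^{-30}),\qquad\gamma_F=\sum_{k=0}^N(s)_k\,\mu^{-k}\,[t^k](Mw_F).
\]
The sum runs over the finitely many isomorphism types with $\nu(F)\le N$, including the empty one. By \eqref{coef}, the coefficient of $t^{\nu(F)+k}$ in $Mw_F$ is $O(p^{|F|}m^kn^{\lfloor k/2\rfloor})$. As $\mu=\Theta(nm)$, it follows that
\begin{equation}\label{gamma}
\gamma_F=\mu^{-\nu(F)}\big[(s)_{\nu(F)}\ell_F+O(p^{|F|}/n)\big].
\end{equation}
We now insert Lemma \ref{Lem:count}, using $\sub(C_3,R)=T(R)$ and $\sub(C_4,R)=C(R)$ for the two cycles. Every other graph with three or four edges has $\ell_F=0$.

For $d=4$, we have $\gamma_F=O(\varepsilon^{|F|})$, with an additional factor $1/n$ when $\ell_F=0$. Since $\varepsilon nm=\Theta(n^{-2})$, formulas \eqref{ell} and \eqref{gamma} give \eqref{lam4}. The terms $z_F(R)$ contribute $O(\varepsilon^5nm^4+\varepsilon^6n^4m^5)=O(\zeta)$. The Taylor remainder is smaller still, because $\varepsilon^4m^3/n^2=\Theta(n^{-14}m^{-1})$.

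For $p=1/2$ and $d=5$, we have $\mu=\Theta(n^2)$. The weight $\gamma_F$ is $O(n^{-16})$, $O(n^{-20})$ and $O(n^{-26})$ for $|F|=3,4,5$, respectively, again with an additional factor $1/n$ when $\ell_F=0$. This gives \eqref{lam5}. For $|F|\ge6$ we have $\gamma_F=O(n^{-5|F|})$. Hence $\gamma_Fz_F(R)$ is $O(n^{-21})$ for $|F|=5$, and $O(n^{-3|F|-3})=O(n^{-21})$ for $|F|\ge6$.
\end{proof}

\section{Structure of the Fr\'echet $\alpha$-means}

We can now state the main results. The first concerns edge probabilities bounded away from $1/2$.

\begin{theorem}\label{Thm:main}
Fix $\alpha>0$. Assume (A), one of (B1)--(B3), and $\limsup p<1/2$. For all sufficiently large $n$, every $\alpha$-mean of $G_{n,p}$ is $m$-regular, and the following assertions hold.
\begin{itemize}
\item[(i)] Let $\alpha\in(0,2)\cup(4,6)\cup(8,10)$. If $2m\mid n$, the $\alpha$-means are exactly the disjoint unions of copies of $K_{m,m}$. In general, each $\alpha$-mean has the fewest triangles among the $m$-regular graphs on $[n]$. It differs in $O(m^2)$ edges from a disjoint union of isolated vertices and complete bipartite graphs with sides of size at most $m$.
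\item[(ii)] Let $\alpha\in(2,4)\cup(6,8)\cup(10,\infty)$. If $(m+1)\mid n$, the $\alpha$-means are exactly the disjoint unions of copies of $K_{m+1}$. In general, the number of triangles in each $\alpha$-mean is within $O(1)$ of the maximum over the $m$-regular graphs on $[n]$, and equals the maximum if $\alpha\le30$ or $p\to0$. Each $\alpha$-mean differs in $O(m^2)$ edges from a disjoint union of cliques of order at most $m+1$.
\item[(iii)] If $\alpha\in\{2,4,6,8,10\}$, every $m$-regular graph on $[n]$ is an $\alpha$-mean.
\end{itemize}
\end{theorem}

The case $\alpha=2$ of (iii) is contained in \cite[Theorem 1]{FTH}. The $O(m^2)$ bounds are informative when $p$ is small. For bounded $m$, they imply that all but $O(1)$ vertices lie in components isomorphic to $K_{m,m}$ or $K_{m+1}$, respectively.

The second result concerns the uniform distribution on $n$-vertex graphs. The {\em Seidel matrix} of a graph with adjacency matrix $A$ is $S=J-I-2A$, where $J$ is the all-ones matrix. A {\em conference graph} is a strongly regular graph with parameters $(n,\frac{n-1}2,\frac{n-5}4,\frac{n-1}4)$. The Paley graphs provide an example for every prime power $n\equiv1\pmod4$; see \cite{BH}.

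\begin{theorem}\label{Thm:half}
Fix $\alpha>0$ and let $p=1/2$. For all sufficiently large $n$, the following assertions hold.
\begin{itemize}
\item[(i)] If $n$ is even and $\alpha<2$, the $\alpha$-means are exactly the copies of $K_{n/2,n/2}$ and their complements.
\item[(ii)] If $n\equiv1\pmod4$, every $\alpha$-mean is regular of degree $m=(n-1)/2$. Moreover:
\begin{itemize}
\item[(a)] If $\alpha\in(2,4)\cup(6,8)\cup(10,12)\cup(14,16)\cup(18,\infty)$, every $\alpha$-mean minimizes $\tr S^4$ over $\cR$. If a conference graph of order $n$ exists, every $\alpha$-mean is a conference graph.
\item[(b)] If $\alpha\in(0,2)\cup(4,6)\cup(8,10)\cup(12,14)\cup(16,18)$, every $\alpha$-mean maximizes $\tr S^4$ over $\cR$, and differs in $O(n)$ edges from a complete bipartite graph or from the complement of one.
\item[(c)] If $\alpha\in\{2,4,\dots,18\}$, every graph in $\cR$ is an $\alpha$-mean.
\end{itemize}
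\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{Thm:main}}

Let $R$ be $m$-regular, let $\Gamma(u)$ be the neighborhood of a vertex $u$, and put $n_{uv}=|\Gamma(u)\cap\Gamma(v)|$. Let $\Xi(R)$ be the number of induced paths with two edges, and let $\Phi(R)=\sum_{u,v\in[n]}n_{uv}(m-n_{uv})$. We have $\sum_{u,v}n_{uv}=nm^2$ and $\sum_{u,v}n_{uv}^2=\hom(C_4,R)$. Hence, by \eqref{hom},
\begin{equation}\label{XiPhi}
\Xi(R)=n\binom m2-3T(R)\ge0,\qquad\Phi(R)=nm(m-1)^2-8C(R)\ge0 .
\end{equation}
The first quantity vanishes on disjoint unions of copies of $K_{m+1}$, and the second on disjoint unions of copies of $K_{m,m}$.

The next lemma records elementary quantitative converses. Its last two parts use clustering by a random order, a device familiar from min-wise hashing \cite{Broder} and correlation clustering \cite{ACN}.

\begin{lemma}\label{Lem:stable}
Let $R$ be an $m$-regular graph with $m\ge1$.
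\begin{itemize}
\item[(i)] If $R$ is not a disjoint union of copies of $K_{m+1}$, then $\Xi(R)\ge m+2$.
\item[(ii)] If $R$ is not a disjoint union of copies of $K_{m,m}$, then $\Phi(R)\ge m^2/2$.
\item[(iii)] $R$ differs in at most $4\,\Xi(R)/(m+1)$ edges from a disjoint union of cliques of order at most $m+1$.
\item[(iv)] If $R$ is triangle-free, it differs in at most $4\Phi(R)/m^2$ edges from a disjoint union of isolated vertices and complete bipartite graphs with sides of size at most $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A component other than $K_{m+1}$ has at least $m+2$ vertices. None of them has a complete neighborhood, so each is the center of an induced path with two edges.

(ii) Suppose first that every $n_{uv}$ is $0$ or $m$, and let $uw$ be an edge. Every $x\in\Gamma(w)$ then satisfies $\Gamma(x)=\Gamma(u)$, and in particular $x\notin\Gamma(u)$. Hence $\Gamma(u)$ and $\Gamma(w)$ are the sides of a component $K_{m,m}$.

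We may therefore choose $u,v$ with $0<n_{uv}<m$, so that $m\ge2$. Let $w$ be a common neighbor. For each $x\in\Gamma(w)$, the numbers $n_{xu}$ and $n_{xv}$ are positive and are not both equal to $m$. Thus $\Phi(R)\ge m(m-1)\ge m^2/2$.

(iii) Order the vertices uniformly at random, and let $\pi(u)$ be the first vertex of $\Gamma[u]=\Gamma(u)\cup\{u\}$. Form $R'$ by joining distinct vertices $u,v$ whenever $\pi(u)=\pi(v)$. Since $\pi^{-1}(x)\subseteq\Gamma[x]$, the graph $R'$ is a disjoint union of cliques of order at most $m+1$. The expected number of edges of $R$ missing from $R'$ is at most
\[
\sum_{uv\in E(R)}\frac{|\Gamma[u]\,\triangle\,\Gamma[v]|}{m+1}=\frac{2\,\Xi(R)}{m+1}.
\]
The graph $R'$ has no more edges than $R$, so the symmetric difference is at most twice the number of missing edges.

(iv) Now let $\pi(u)$ be the first vertex of $\Gamma(u)$. Put $\sigma(u)=\pi(u')$, where $u'$ is a uniformly chosen neighbor of $u$, independent of the order. As $R$ is triangle-free, $\pi(u)\ne\sigma(u)$. Give $u$ the label $(\pi(u),\sigma(u))$, and form $R'$ by joining all vertices labelled $(x,y)$ to all vertices labelled $(y,x)$. Vertices labelled $(x,y)$ lie in $\Gamma(x)$, so $R'$ has the required form.

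An edge $uv$ of $R$ is missing from $R'$ only if $\sigma(u)\ne\pi(v)$ or $\sigma(v)\ne\pi(u)$. The expected number of missing edges is therefore at most
\[
\sum_u\sum_{v\in\Gamma(u)}\frac1m\sum_{u'\in\Gamma(u)}\frac{2(m-n_{u'v})}m=\frac{2\Phi(R)}{m^2}.
\]
We conclude as in (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
By Theorem \ref{Thm:deg}, it suffices to minimize $f_\alpha$ over $\cR$. Assertion (iii) thus follows from Proposition \ref{Prop:moments}.

Let $\alpha\notin\{2,4,6,8,10\}$, and let $H$ be an $\alpha$-mean. Since $\limsup p<1/2$, we have $\beta_3=\Theta(p)$. By \eqref{lam4}, $|\lambda_3|=\Theta(\varepsilon^3)$, and the sign of $\lambda_3$ is opposite to that of $(s)_6$. Hence $\lambda_3>0$ in (i) and $\lambda_3<0$ in (ii).

Let $T^*$ be the minimum of $T$ over $\cR$ in (i), and the maximum in (ii). Compare $H$ with a graph attaining $T^*$. By \eqref{XiPhi}, $0\le C(R)\le nm^3/8$ for all $R\in\cR$, so \eqref{expand} and \eqref{lam4} give
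\begin{equation}\label{Tgap}
|T(H)-T^*|\le\frac{|\lambda_4|nm^3/8+O(\zeta)}{|\lambda_3|}=|(s-6)(s-7)|\,\frac{\beta_3nm^3}{\mu^2}+O\Big(\frac{p^2}n\Big)=O(p^2).
\end{equation}
Thus $T(H)=T^*$ if $p\to0$. If $p$ is bounded away from zero, then $\mu\sim3n^2pq$ and $m\sim np$, so that
\[
\frac{\beta_3nm^3}{\mu^2}=\frac{p^2(1-2p)}{9q}+o(1)\le\frac2{243}+o(1).
\]
For $0<s\le15$ we have $|(s-6)(s-7)|\le72$, and the bound in \eqref{Tgap} is then eventually less than $1$. By passing to subsequences, we conclude that $T(H)=T^*$ whenever $\alpha\le30$. This proves all the assertions on triangle counts.

\smallskip
Consider (ii). If $(m+1)\mid n$, then \eqref{XiPhi} and \eqref{Tgap} give $\Xi(H)=O(p^2)=O(m/n)$. By Lemma \ref{Lem:stable}(i), $H$ is a disjoint union of copies of $K_{m+1}$. All such graphs on $[n]$ are isomorphic, so all of them are $\alpha$-means.

In general, write $n=(m+1)a+r$ with $m+1\le r\le2m+1$. Then $rm$ is even, so an $m$-regular graph on $r$ vertices exists. Its disjoint union with $a$ copies of $K_{m+1}$ has $\Xi=O(m^3)$. Hence $\Xi(H)=O(m^3)$ by \eqref{Tgap}, and Lemma \ref{Lem:stable}(iii) completes the proof of (ii).

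\smallskip
Consider (i). Here $(s)_8=(s)_6(s-6)(s-7)<0$, so $\lambda_4<0$ and $|\lambda_4|=\Theta(\varepsilon^4)$. Suppose that $R\in\cR$ is triangle-free. Then $H$ is also triangle-free, and \eqref{expand} and \eqref{XiPhi} imply
\begin{equation}\label{Phigap}
\Phi(H)\le\Phi(R)+O(m^3/n^2).
\end{equation}
If $2m\mid n$, take $R$ to be a disjoint union of copies of $K_{m,m}$. Then $\Phi(H)=o(m^2)$, and Lemma \ref{Lem:stable}(ii) shows that $H$ is isomorphic to $R$. As before, every copy of $R$ is an $\alpha$-mean.

It remains to prove the $O(m^2)$ bound. It is trivial for $n<3m$, so write $n=2ma+r$ with $3m\le r<5m$. If $r$ is even, take an $m$-regular bipartite graph on $r$ vertices. If $r$ is odd, then $m$ is even, and we take the circulant graph on $\mathbb Z_r$ with differences $\pm1,\pm3,\dots,\pm(m-1)$. It is triangle-free, because a sum of three differences is odd and has absolute value less than $r$. In either case, adding $a$ copies of $K_{m,m}$ gives a triangle-free $R\in\cR$ with $\Phi(R)=O(m^4)$. The bound follows from \eqref{Phigap} and Lemma \ref{Lem:stable}(iv).
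\end{proof}

\subsection{Proof of Theorem \ref{Thm:half}}

Throughout this subsection $p=1/2$, so that $f_\alpha(H)=f_\alpha(\overline H)$ for every $H$.

\begin{proof}[Proof of (i) in Theorem \ref{Thm:half}]
By Theorem \ref{Thm:deg}(ii) and complementation, it suffices to minimize $f_\alpha$ over the regular graphs of degree $m=n/2$. Assumption (A) holds for this $m$, with $b=-1/2$. For $0<s<1$, both $(s)_8$ and $(s)_{10}$ are negative. Thus \eqref{lam5} shows that $\lambda_3$ is positive and of order $n^{-16}$, and that $\lambda_4<0$.

The graph $K_{m,m}$ has no triangles, and by \eqref{XiPhi} it maximizes $C$ over $\cR$. Every $R\in\cR$ has $n^2/4$ edges. By the equality case of Mantel's theorem, it contains a triangle unless it is a copy of $K_{m,m}$. For any other $R\in\cR$, we therefore have
\[
\mu^{-s}\big[f_\alpha(R)-f_\alpha(K_{m,m})\big]\ge\lambda_3-O(n^{-21})>0 .\qedhere
\]
\end{proof}

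\begin{proof}[Proof of (ii) in Theorem \ref{Thm:half}]
With $m=(n-1)/2$, conditions (A) and (B1) hold. By Theorem \ref{Thm:deg}, every $\alpha$-mean lies in $\cR$. This set is closed under complementation. Counting the triples that contain both an edge and a non-edge gives Goodman's identity \cite{Goodman},
\[
T(R)+T(\overline R)=\binom n3-\frac{nm^2}2 .
\]
Take $d=5$ in \eqref{mgf}. A moment of $Z_R$ of order at most nine involves only sets with $|F|\le3$, so by Lemma \ref{Lem:count} it is an affine function of $T(R)$. It is also unchanged by complementation. Averaging over $R$ and $\overline R$ shows that it is constant on $\cR$, which proves (c).

Averaging \eqref{expand} in the same way gives, for some $\lambda_0'$ independent of $R$,
\[
\mu^{-s}f_\alpha(R)=\lambda_0'+\frac{\lambda_4}2\big[C(R)+C(\overline R)\big]+O(n^{-21}).
\]
In (a) we have $(s)_{10}>0$, and in (b) we have $(s)_{10}<0$. In both cases $\lambda_4$ has the sign of $(s)_{10}$ and is of order $n^{-20}$. Since $C(R)+C(\overline R)$ is an integer, every $\alpha$-mean minimizes this sum in (a), and maximizes it in (b).

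The Seidel matrix $S$ of $R\in\cR$ annihilates the all-ones vector. Let $\sigma_1,\dots,\sigma_{n-1}$ be its eigenvalues on the orthogonal complement, so that $\sum_i\sigma_i^2=n(n-1)$. On that subspace, the adjacency matrices of $R$ and $\overline R$ act as $-(I+S)/2$ and $-(I-S)/2$. Hence
\[
\hom(C_4,R)+\hom(C_4,\overline R)=2m^4+\frac18\sum_{i=1}^{n-1}\big(1+6\sigma_i^2+\sigma_i^4\big).
\]
By \eqref{hom}, $C(R)+C(\overline R)-\frac1{64}\tr S^4$ is constant on $\cR$. This proves the extremal assertions in (a) and (b).

The Cauchy-Schwarz inequality gives $\tr S^4\ge n^2(n-1)$, with equality if and only if $S^2=nI-J$. In terms of the adjacency matrix, this condition reads $A^2+A=\frac{n-1}4(I+J)$, which says that $R$ is a conference graph. This completes (a).

For (b), delete a matching of $m/2$ edges from $K_{m,m}$, and join a new vertex to its $m$ endpoints. The resulting graph belongs to $\cR$. Its Seidel matrix differs in $O(n)$ entries from $xx^{\top}$ for some $x\in\{-1,1\}^n$, so it has an eigenvalue at least $n-O(1)$. The Seidel matrix $S$ of an $\alpha$-mean therefore satisfies $\tr S^4\ge n^4-O(n^3)$.

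Let $\sigma$ be an eigenvalue of $S$ of largest modulus, with unit eigenvector $v$. From $\tr S^4\le\sigma^2n(n-1)$ we get $\sigma^2\ge n^2-O(n)$, and hence
\[
\|S-\sigma vv^{\top}\|_{\rm F}^2=n(n-1)-\sigma^2=O(n).
\]
Thus $S_{ij}$ has the sign of $\sigma v_iv_j$ for all but $O(n)$ pairs. Partitioning the vertices according to whether $v_i>0$ proves (b).
\end{proof}

\begin{remark} {\rm
Several cases are not settled here. Theorem \ref{Thm:main} excludes odd $nm$, where no $m$-regular graph exists, and sequences with $\limsup p=1/2$. It also excludes values of $np$ within $O(1/n)$ of an integer, except under (B2) or (B3). Without divisibility, it does not identify the $\alpha$-means up to isomorphism. Theorem \ref{Thm:half} does not treat $n\equiv3\pmod4$, or even $n$ with $\alpha>2$, and part (ii)(a) does not say which conference graphs are selected.}
\end{remark}

\end{document}
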